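# A SHORT PROOF OF CONVERGENCE OF SUCCESSIVE SUBSTITUTION SAMPLING FOR INCOMPLETE DATA

Claude

*Autonomous unpublished manuscript*

When censored observations come from a distribution whose prior is a mixture of Dirichlet processes, the posterior can be simulated by the algorithm of Doss (1994). Doss proved that the algorithm converges in total variation from almost every starting point. He assumed that at each point compatible with the data the centering densities are positive for almost every parameter value, and he imposed four further conditions of minorization and accessibility. We give a short proof in the same model that needs only the positivity assumption. It consists of a one-step lower bound for the transition kernel and a form of Doeblin's inequality with an error term, averaged over the stationary distribution. No ergodic theorem, coupling or recurrence argument is used. The same two inequalities recover Doss's result for starting points drawn from the posterior, which assumes the four conditions but not positivity.

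*AMS subject classifications.* Primary 62G05; secondary 60J05, 65C05.

*Key words and phrases.* Dirichlet prior, censoring, Gibbs sampler, Doeblin's condition, total variation.

## 1. Introduction and summary.

In a study of lifetimes, some observations are typically known only to lie in given sets. If their distribution $F$ is thought to be near a parametric family $H_\theta$, one may draw $\theta$ from a prior $\nu$ and then draw $F$ from a Dirichlet process centered at $H_\theta$; see Ferguson (1973) and Antoniak (1974). Censoring makes the posterior hard to compute. Doss (1994) proposed to simulate it by alternately imputing the censored values and drawing $(\theta,F)$ given the completed sample.

The main result of that paper, its Theorem 4, is that this algorithm converges in total variation from almost every point produced by a natural initialization. The proof verifies a minorization on a product of disjoint sets and then invokes the ergodic theorem of Athreya, Doss and Sethuraman (1996), where most of the work lies. A separate analysis of ties shows that the initialization avoids the exceptional set of that theorem.

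Other general convergence theorems could be used at the second stage. Roberts and Rosenthal (2004) give a proof by small sets and coupling. Kulik and Scheutzow (2015) need only nonsingularity of the transition probabilities, and their proof uses a measurable maximal coupling, martingale convergence and Birkhoff's theorem. Asmussen and Glynn (2011) use the ergodic theorem to treat chains with a transition density, whereas the present chain can repeat imputed values exactly. The work closest in spirit to ours is Forré (2026), who also uses stationarity to extend the argument of Doeblin (1940). He proves an overlap bound for laws dominated by a multiple of the stationary law, renormalizes the difference of two such laws to reach a contradiction, and passes to other laws by truncating densities. This gives convergence from every point, under the additional hypothesis that the singular parts of the iterates vanish in the limit.

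In the present paper all of this general theory is replaced by one linear recursion. We allow a state-dependent error in Doeblin's condition and integrate the resulting inequality against the stationary law, so that the error has the same mean at every step. We then observe that one iteration of the algorithm dominates an everywhere positive Lebesgue density. This makes the mean error arbitrarily small. It also shows at once that the exceptional set is Lebesgue null, so the analysis of ties is not needed. Of the hypotheses of Doss's Theorem 4 we use only his positivity condition (4.12), and we dispense with conditions (ia), (ib), (ii) and (iii) of his Theorem 3.

The lower bound comes from discarding denominators and atoms, an idea taken from (4.9) and (4.10) of Doss (1994). Petrone, Roberts and Rosenthal (1999) obtain uniform ergodicity for other samplers involving Dirichlet priors. Contraction inequalities with an additive error are familiar from perturbation theory and from local mixing bounds; see Johndrow, Mattingly, Mukherjee and Dunson (2015) and Oberdörster (2026). The abstract convergence statements that underlie our results are classical, and what we offer is the short route to them.

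Section 2 sets up the algorithm and checks that the posterior is stationary. Section 3 contains the convergence proof. Section 4, which is not needed for the main theorem, treats the case in which positivity fails.

## 2. The algorithm.

### 2.1. *Preliminaries on the Dirichlet process.*

Let $\mathcal D_\beta$ be the Dirichlet prior whose parameter is the finite nonnull measure $\beta$ on $R$, and write $b^{[r]}=b(b+1)\cdots(b+r-1)$. If $F\sim\mathcal D_\beta$ and $Y$ is drawn from $F$, then $Y\sim\beta/\beta(R)$ and the conditional law of $F$ given $Y$ is $\mathcal D_{\beta+\delta_Y}$ [Ferguson (1973)]. This is the only substantial fact that we quote. Applying it $r$ times gives

$$
\mathcal D_\beta(dF)\prod_{i=1}^rF(dy_i)=U_\beta(dy)\,\mathcal D_{\beta+\sum_{i\le r}\delta_{y_i}}(dF),
\tag{2.1}
$$

where $U_\beta$ is the urn law of Blackwell and MacQueen (1973),

$$
U_\beta(dy)=\frac1{\beta(R)^{[r]}}\prod_{i=1}^r\Big(\beta+\sum_{j<i}\delta_{y_j}\Big)(dy_i).
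\tag{2.2}
$$

### 2.2. *The posterior distribution and the sampler.*

The model is that of Doss (1994). We have $\theta\sim\nu$ on $\Theta\subset R^p$. Given $\theta$, the law of $F$ is $\mathcal D_{\alpha_\theta}$, and given $(\theta,F)$, the variables $X_1,\dots,X_n$ are i.i.d. from $F$. Here $\alpha_\theta=a_\theta H_\theta$, where $a_\theta\in(0,\infty)$ is measurable in $\theta$ and $H_\theta$ has a density $h_\theta(t)$ that is jointly measurable in $(\theta,t)$. Doss's continuity and measurability assumptions imply this.

We observe $X_i=x_i$ for $i\le u$, and $X_i\in A_i$ for $i>u$, where the $A_i$ are Borel sets of positive Lebesgue measure. Let $m=n-u$. We assume $m\ge1$, since otherwise one iteration gives an exact draw. The completed samples form the set

$$
A=\{x_1\}\times\cdots\times\{x_u\}\times A_{u+1}\times\cdots\times A_n .
$$

Measures on $R^m$ are regarded as measures on $A$ through the last $m$ coordinates. In particular, $\lambda$ denotes $m$-dimensional Lebesgue measure on $A$, while $\ell$ denotes Lebesgue measure on $R$.

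The measure $\alpha_\theta+\sum_{j<i}\delta_{x_j}$ has a density with respect to $\ell+\sum_{j<i}\delta_{x_j}$, equal to $1$ at $x_1,\dots,x_{i-1}$ and to $a_\theta h_\theta$ elsewhere. By (2.2), the likelihood of $r$ exact observations is therefore

$$
L_\theta(x_1,\dots,x_r)=\frac1{a_\theta^{[r]}}\prod\nolimits^{*}a_\theta h_\theta(x_i),
$$

the product being over distinct values. Conditioning first on the exact observations and then on the censoring event gives the posterior

$$
\Pi(dx,d\theta,dF)=c\,L_\theta(x_1,\dots,x_u)\,\nu(d\theta)\,\mathcal D_{\alpha_\theta+\sum_{i\le u}\delta_{x_i}}(dF)\prod_{i>u}F(dx_i),\qquad x\in A.
\tag{2.3}
$$

As in Doss (1994), it is understood that the posterior exists, that is, $0<c<\infty$. Let $\pi$ be its $x$-marginal.

Put $\Lambda(dx)=\prod_{i>u}(\ell+\sum_{j<i}\delta_{x_j})(dx_i)$. By (2.1), we may rewrite (2.3) as

$$
\Pi(dx,d\theta,dF)=c\,\Lambda(dx)\,L_\theta(x)\,\nu(d\theta)\,\mathcal D_{\alpha_\theta+\sum_{i\le n}\delta_{x_i}}(dF)=\pi(dx)\,M(x;d\theta,dF),
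\tag{2.4}
$$

where

$$
M(x;d\theta,dF)=\nu_x(d\theta)\,\mathcal D_{\alpha_\theta+\sum_{i\le n}\delta_{x_i}}(dF),\qquad \nu_x(d\theta)\propto L_\theta(x)\,\nu(d\theta).
$$

This is Antoniak's formula, (2.8) in Doss (1994). The points $x$ at which $\nu_x$ cannot be normalized form a $\pi$-null set; if there are any, we put $\nu_x=\nu$ there. Thus $\nu_x\ll\nu$ for every $x\in A$.

Write $F_C=F(\cdot\cap C)/F(C)$. Starting from $X^{(0)}\in A$, iteration $k$ of the algorithm has two steps.

1. Draw $(\theta^{(k)},F^{(k)})$ from $M(X^{(k-1)};\cdot)$.
2. Draw $X_i^{(k)}$ from $F^{(k)}_{A_i}$, independently for $i>u$, and keep the exact observations fixed.

Step 2 is almost surely well defined, because the Dirichlet parameter in step 1 has an atom in each $A_i$. By (2.4) and (2.3), the two steps draw from the conditional laws under $\Pi$ of $(\theta,F)$ given $X$ and of $X$ given $(\theta,F)$. Hence $\pi$ is stationary for the transition kernel of the chain $X^{(k)}$, which is

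$$
K(x,B)=\int\big(F_{A_{u+1}}\times\cdots\times F_{A_n}\big)(B)\,M(x;d\theta,dF).
\tag{2.5}
$$

Doss initializes the algorithm by drawing $\theta\sim\nu$ and then $X_i^{(0)}\sim(H_\theta)_{A_i}$ independently for $i>u$. We call the resulting law $\tau$.

## 3. Convergence of the algorithm.

Let $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$, and let $P_x$ refer to the algorithm started at $x$. The assertion to be proved is

$$
\big\|P_x\{(X^{(k-1)},\theta^{(k)},F^{(k)})\in\cdot\,\}-\Pi\big\|\to0\qquad\text{as }k\to\infty.
\tag{3.1}
$$

We first reduce it to a statement about $K$. For probability measures $\mu,\mu'$ and measurable $\phi$, the identity $\int\phi\,d\mu=\int_0^t\mu\{\phi>s\}\,ds$ gives

$$
\Big|\int\phi\,d\mu-\int\phi\,d\mu'\Big|\le t\,\|\mu-\mu'\|\qquad\text{whenever }0\le\phi\le t.
\tag{3.2}
$$

In particular, applying a Markov kernel to two laws cannot increase their distance. It follows that

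$$
d_k(x)=\|K^k(x,\cdot)-\pi\|
$$

decreases to a limit $d(x)$. These functions are measurable, since the supremum may be taken over a countable generating algebra. The two laws in (3.1) are $K^{k-1}(x,dy)M(y;\cdot)$ and $\pi(dy)M(y;\cdot)$, so their distance is at most $d_{k-1}(x)$. Thus (3.1) holds wherever $d(x)=0$.

We need two inequalities. The first concerns general Markov chains, and for $g=0$ it is Doeblin's.

**LEMMA 1.** *Let $Q$ be a Markov kernel on a countably generated measurable space, with stationary probability $\pi$. Suppose that a probability measure $\rho$, a constant $\varepsilon\in(0,1)$ and a bounded measurable function $g\ge0$ satisfy*

$$
Q(x,B)\ge\varepsilon\big(\rho(B)-g(x)\big)\qquad\text{for all }x\text{ and }B.
\tag{3.3}
$$

*Then for every $k\ge0$,*

$$
\int\|Q^k(x,\cdot)-\pi\|\,\pi(dx)\le(1-\varepsilon)^k+2\int g\,d\pi .
\tag{3.4}
$$

PROOF. Fix $B$ and let $\phi(y)=Q(y,B)-\varepsilon\rho(B)$. Applying (3.3) to $B$ and to its complement gives

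$$
-\varepsilon g\le\phi\le1-\varepsilon+\varepsilon g .
$$

So truncating $\phi$ to $[0,1-\varepsilon]$ changes it by at most $\varepsilon g$. By stationarity and (3.2), every probability measure $\mu$ satisfies

$$
|\mu Q(B)-\pi(B)|=\Big|\int\phi\,d\mu-\int\phi\,d\pi\Big|\le(1-\varepsilon)\|\mu-\pi\|+\varepsilon\int g\,d\mu+\varepsilon\int g\,d\pi .
$$

Take the supremum over $B$, put $\mu=Q^k(x,\cdot)$ and integrate with respect to $\pi(dx)$. Since $\pi Q^k=\pi$, the left side $D_k$ of (3.4) satisfies

$$
D_{k+1}\le(1-\varepsilon)D_k+2\varepsilon\int g\,d\pi .
$$

As $D_0\le1$, induction gives (3.4). □

The second inequality concerns the algorithm. Put

$$
\gamma_\theta=\frac{a_\theta^m}{(a_\theta+n)^{[m]}},\qquad q(x,y)=\int\gamma_\theta\prod_{i>u}h_\theta(y_i)\,\nu_x(d\theta).
$$

**LEMMA 2.** *For every $x\in A$ and every Borel set $B\subset A$,*

$$
K(x,B)\ge\int\gamma_\theta\,H_\theta^{\otimes m}(B)\,\nu_x(d\theta)=\int_Bq(x,y)\,\lambda(dy).
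\tag{3.5}
$$

PROOF. Since $F(A_i)\le1$, the integrand in (2.5) is at least $F^{\otimes m}(B)$. By (2.1), the mean of $F^{\otimes m}(B)$ given $\theta$ is $U_\beta(B)$, where $\beta=\alpha_\theta+\sum_{i\le n}\delta_{x_i}$. Each factor of the product in (2.2) dominates $\alpha_\theta$, and $\beta(R)=a_\theta+n$. Hence $U_\beta(B)\ge\gamma_\theta H_\theta^{\otimes m}(B)$. Now integrate with respect to $\nu_x$. □

**THEOREM 1.** *In the model of Section 2, suppose that for every $y\in A$,*

$$
\prod_{i=1}^nh_\theta(y_i)>0\qquad\text{for }\nu\text{-almost every }\theta.
\tag{3.6}
$$

*Then (3.1) holds for $\pi$-almost every $x$, for $\lambda$-almost every $x$ and for $\tau$-almost every $x$.*

PROOF. By (3.6) and $\nu_x\ll\nu$, we have $q(x,y)>0$ for all $x,y\in A$. Choose a probability measure $\rho$ on $A$ with a strictly positive $\lambda$-density $f$. For $0<\varepsilon<1$ let

$$
g_\varepsilon(x)=\rho\{y:\ q(x,y)<\varepsilon f(y)\}.
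$$

Restricting the last integral in (3.5) to the set where $q(x,y)\ge\varepsilon f(y)$ gives $K(x,B)\ge\varepsilon(\rho(B)-g_\varepsilon(x))$. Lemma 1, with $k\to\infty$, now yields

$$
\int d(x)\,\pi(dx)\le2\int g_\varepsilon\,d\pi .
$$

Because $q>0$, the functions $g_\varepsilon$ decrease to $0$ as $\varepsilon\downarrow0$. By bounded convergence, the set $N=\{x:d(x)>0\}$ is $\pi$-null. Stationarity and (3.5) then give

$$
0=\pi(N)=\int K(x,N)\,\pi(dx)\ge\int\!\!\int_Nq(x,y)\,\lambda(dy)\,\pi(dx),
$$

so $\lambda(N)=0$ as well.

Finally, (3.6) and Fubini's theorem show that $\prod_{i>u}H_\theta(A_i)>0$ for $\nu$-almost every $\theta$. Thus $\tau$ is well defined and is a mixture of laws with $\lambda$-densities, whence $\tau(N)=0$. □

REMARKS.

1. Condition (3.6) is (4.12) of Doss (1994), and the $\tau$-almost everywhere conclusion is his (4.1). Theorem 1 therefore contains his Theorem 4.

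2. The law of $(X^{(k)},\theta^{(k)},F^{(k)})$ is obtained from $K^{k-1}(x,\cdot)$ by a fixed kernel that carries $\pi$ to $\Pi$. So it too is within $d_{k-1}(x)$ of $\Pi$, which gives Doss's statement (4.2) about $(\theta^{(k)},X^{(k)})$.

3. Because of ties, $\pi$ generally has a part that is singular with respect to $\lambda$. The proof never has to examine that part, since the measure $\rho$ in Lemma 1 is arbitrary.

## 4. Remarks on convergence without the positivity condition.

On the way to his main theorem, Doss shows that the conditions of his Theorem 3 give convergence from $\pi$-almost every point even if (3.6) fails. This also follows from Lemmas 1 and 2. His requirement that the sets $E_i$ below be disjoint is not needed.

**THEOREM 2.** *In the model of Section 2, let $E_0\subset\Theta$ have $\nu(E_0)>0$, let $E_i\subset A_i$ have positive Lebesgue measure for $i>u$, and put $E=\{x\in A:x_i\in E_i\text{ for all }i>u\}$. Suppose that for some $\delta,\eta>0$:*

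(ia) *$\nu_x\ge\delta\nu$ on $E_0$, for every $x\in E$;*

(ib) *$H_\theta\ge\delta\ell$ on $E_i$, for every $\theta\in E_0$ and $i>u$;*

(ii) *for every $x\in A$ there is a $k$ with $K^k(x,E)>0$;*

(iii) *$\gamma_\theta\ge\eta$ for every $\theta\in E_0$.*

*Then (3.1) holds for $\pi$-almost every $x$.*

PROOF. By (ib), $\lambda(E)$ is finite. Let $\rho$ be $\lambda$ restricted to $E$ and normalized. By (3.5), (ia), (ib) and (iii),

$$
K(x,\cdot)\ge b\rho\quad\text{for }x\in E,\qquad\text{where }b=\eta\,\delta^{m+1}\nu(E_0)\lambda(E)\in(0,1].
$$

Since $\rho(E)=1$, induction gives $K^l(x,\cdot)\ge b^l\rho$ for $x\in E$ and $l\ge1$. For $j\ge2$ let

$$
S_j=\{x:\ K^k(x,E)\ge1/j\text{ for some }k<j\}.
$$

These sets increase to $A$ by (ii). For $x\in S_j$ and the corresponding $k$,

$$
K^j(x,\cdot)\ge K^k(x,E)\,b^{j-k}\rho\ge(b^j/j)\rho .
$$

Apply Lemma 1 with $Q=K^j$, $\varepsilon=b^j/j$ and $g$ the indicator of $A\setminus S_j$. We obtain $\int d(x)\,\pi(dx)\le2\pi(A\setminus S_j)$, and the right side tends to $0$ as $j\to\infty$. □

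## REFERENCES

ANTONIAK, C. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

ASMUSSEN, S. and GLYNN, P. W. (2011). A new proof of convergence of MCMC via the ergodic theorem. *Statist. Probab. Lett.* **81** 1482–1485.

ATHREYA, K. B., DOSS, H. and SETHURAMAN, J. (1996). On the convergence of the Markov chain simulation method. *Ann. Statist.* **24** 69–100.

BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

DOEBLIN, W. (1940). Éléments d'une théorie générale des chaînes simples constantes de Markoff. *Ann. Sci. École Norm. Sup.* **57** 61–111.

DOSS, H. (1994). Bayesian nonparametric estimation for incomplete data via successive substitution sampling. *Ann. Statist.* **22** 1763–1786.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

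FORRÉ, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

JOHNDROW, J. E., MATTINGLY, J. C., MUKHERJEE, S. and DUNSON, D. (2015). Optimal approximating Markov chains for Bayesian inference. arXiv:1508.03387.

KULIK, A. and SCHEUTZOW, M. (2015). A coupling approach to Doob's theorem. *Rend. Lincei Mat. Appl.* **26** 83–92.

OBERDÖRSTER, S. (2026). Local geometric mixing via Dobrushin contraction with applications to diffusion path Monte Carlo and the proximal sampler. arXiv:2609.28338.

PETRONE, S., ROBERTS, G. O. and ROSENTHAL, J. S. (1999). A note on convergence rates of Gibbs sampling for nonparametric mixtures. *Far East J. Theor. Stat.* **3** 213–225.

ROBERTS, G. O. and ROSENTHAL, J. S. (2004). General state space Markov chains and MCMC algorithms. *Probab. Surv.* **1** 20–71.
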